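# GENERIC SOLVABILITY AND WELL-POSEDNESS IN MIXED STRATEGIES: FROM BOREL FUNCTIONS OF CONTINUOUS OUTCOMES TO MULTILEVEL GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric games with cost vectors $\varphi\circ F+g$, where $F$ and $g$ are continuous and $\varphi$ is an arbitrary fixed Borel map, bounded on bounded sets. The action and parameter spaces are compact metric, and two of the action spaces have no isolated points. We prove that, for Baire generic $(F,g)$ in the uniform norm, the game has a mixed Nash equilibrium at every parameter. In the two-person zero-sum case the generic problem is well-posed at every parameter, and uniquely well-posed if there is no parameter. For generic nonparametric games, every sharing-rule equilibrium is a limit of Nash equilibria. As an application, generic continuous games of finite horizon have subgame perfect equilibria without public randomization, provided that at each nonfinal stage two players have no isolated actions.

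**Keywords.** Discontinuous games, parametric well-posedness, Baire category, sharing rules, equilibrium constraints, subgame perfection

**Mathematics Subject Classifications** 49K40, 90C31, 91A10, 91A65.

## 1 Introduction.

How much continuity does a well-posed equilibrium problem need? Morgan and Scalzo [16] replaced semicontinuity by pseudocontinuity in optimization. Anh, Khanh and Van [1] used pseudocontinuity and level closedness to treat parametric quasiequilibria and problems with equilibrium constraints, taking solvability for granted. They also pointed out an obstacle: adding a continuous function can destroy pseudocontinuity ([1], Example 2.3). Sums of a continuous and a discontinuous term are natural in bilevel models, where a leader has a cost of his own and a cost caused by the followers' response.

For games this obstacle is serious, since even approximate mixed equilibria may fail to exist [20]. One line of work restricts the discontinuities, to obtain existence [4, 6, 17] or stability and well-posedness [5, 18]. Another changes the solution concept, by letting the solution choose the costs at discontinuities [19] or by admitting finitely additive strategies [14]. Continuous games with two stages may have no subgame perfect equilibrium [10]. Existence is restored by public randomization [10] or by atomless moves of nature [11].

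We start from the following observation. By Debreu's representation theorem [7], a bounded pseudocontinuous function on a compact metric space is a monotone function of a continuous one. So its sum with a continuous function has the form $\varphi\circ F+g$, with $F$ and $g$ continuous. We fix $\varphi$, drop monotonicity, and ask what happens for most $(F,g)$. With a single decision maker there may be no solution (Example 3.1). Our main result is that two players without isolated actions remove the need for any continuity of $\varphi$: generically in the uniform norm, exact equilibria in countably additive mixed strategies exist at all points of a compact parameter space. We know of no earlier existence theorem of this kind. It is essential that $F$ varies, since the gap between the upper and lower values in [20] survives small changes of $g$.

The proof uses the jointly controlled lotteries of [2], and payments which test an opponent's distribution, in the spirit of Gale and Gross [8]. That extra signals can restore existence is known from [10, 15]. Here no signals are added to the game. We encode them in the actions and show, by a quadratic estimate, that the lottery survives all sufficiently small further perturbations.

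The problems and the notions of well-posedness are stated below. Section 2 collects the tools, and section 3 contains the main theorem. Sections 4 and 5 deal with well-posedness of zero-sum and of general games, respectively. Multilevel games are treated in section 6.

Let $n\ge2$, let $X_1,\dots,X_n,\Lambda$ be nonempty compact metric spaces, $X=\prod X_i$, and let $E$ be a real Banach space. We give $R^n$ the maximum norm $|\cdot|$. Except in Example 3.1, we assume in sections 2–5 that

(A1) $X_1$ and $X_2$ have no isolated points;

(A2) $\varphi:E\to R^n$ is Borel and bounded on bounded sets.

The data $(F,g)$ range over $\mathcal D=C(X\times\Lambda,E\times R^n)$, with the norm $\max\{\|F\|_\infty,\|g\|_\infty\}$. Player $i$ minimizes the $i$th component of
$$u(x,\lambda)=\varphi(F(x,\lambda))+g(x,\lambda).$$
A property holds for *generic* data if it holds on a residual set, that is, outside a meager set.

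Let $P_i$ be the set of Borel probabilities on $X_i$ and $P=\prod P_i$. This set is compact in the weak topology, which is induced by
$$d(\mu,\nu)=\max_i\ \sup\Big\{\int k\,d(\mu_i-\nu_i): |k|\le1,\ \mathrm{Lip}\,k\le1\Big\}.$$
We identify a profile $\mu\in P$ with its product measure and write $w(\mu,\lambda)=\int w(x,\lambda)\,d\mu(x)$. Put
$$f(\mu,\nu,\lambda)=\sum_i\big[u_i(\nu_i,\mu_{-i},\lambda)-u_i(\mu,\lambda)\big].$$
The Nash equilibrium problem is

$$(\mathrm{NEP}_\lambda)\qquad\text{find }\mu\in P\text{ such that }f(\mu,\nu,\lambda)\ge0\text{ for all }\nu\in P.$$

Its solution set is $S(\lambda)$, and (NEP) is the whole family. For $\Sigma\subseteq P$, problem $(\mathrm{NEP}^\Sigma)$ requires in addition that $\mu\in\Sigma$, while $\nu$ still ranges over $P$. It is the problem (QEP) of [1] with $K_1=\Sigma$ and $K_2=P$. A profile is an *$\varepsilon$-equilibrium* if no player can lower his expected cost by more than $\varepsilon$.

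**Definition 1.1** (cf. [1]) Let $\lambda_k\to\lambda$. A sequence $\{\mu^k\}$ is *approximating* if $\mu^k$ is an $\varepsilon_k$-equilibrium at $\lambda_k$, with $\varepsilon_k\to0$. (NEP) is *well-posed at $\lambda$* if $S(\lambda)\ne\emptyset$ and all such sequences have a cluster point in $S(\lambda)$. It is *uniquely* well-posed if, moreover, $S(\lambda)$ is a singleton, and *parametrically* well-posed if it is well-posed at every $\lambda$. For $(\mathrm{NEP}^\Sigma)$, sequences and solutions are taken in $\Sigma$.

When $\Lambda$ is a singleton we omit $\lambda$.

## 2 Regular profiles and traps.

Being Borel, $\varphi$ has a continuous restriction to a dense $G_\delta$ set $D\subseteq E$ ([12], 8.38). Fix any such set and write $D=\bigcap O_k$, with $O_k$ open and decreasing.

**Definition 2.1** A profile $\mu$ is *regular* at $\lambda$ if, for all $i$ and all $x_i\in X_i$, one has $F(x_i,\cdot,\lambda)\in D$ almost surely for $\mu_{-i}$.

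By Fubini's theorem, $F(\cdot,\lambda)\in D$ then holds almost surely for every profile $(\nu_i,\mu_{-i})$.

**LEMMA 2.1** *The map $(F,g,\mu,\lambda)\mapsto u(\mu,\lambda)$ is continuous on the set where $\mu\{F(\cdot,\lambda)\in D\}=1$.*

*Proof.* Along a sequence converging in this set, the laws of $F(\cdot,\lambda)$ under $\mu$ converge weakly on $E$. They and their limit are carried by $D\cap B$, for some ball $B$. By the portmanteau theorem they converge weakly on $D\cap B$, where $\varphi$ is bounded and continuous. □

**Definition 2.2** An *$r$-relaxation* of $\varphi\circ F$ is a function $\psi=\sum_{a=1}^m\theta_a\varphi(e_a)$, where the $\theta_a$ are nonzero continuous functions forming a partition of unity on $X\times\Lambda$, $e_a\in D$, and $\|e_a-F(z)\|<r$ whenever $\theta_a(z)>0$.

Such functions exist for all $r>0$, by compactness of $X\times\Lambda$ and density of $D$.

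A *constraint* is a tuple $h=(h_1,\dots,h_n)$ of continuous convex functions $h_i:P_i\to R$, each taking a negative value. Put
$$\Sigma(h)=\prod_i\{h_i\le0\},\qquad \Sigma^\circ(h)=\prod_i\{h_i<0\}.$$
The second set is open in $P$ and dense in the first. For continuous $v:X\times\Lambda\to R^n$ and $b:X\times\Lambda\to R_+$, let $Z(h,v,b)$ be the set of $(\mu,\lambda)\in\Sigma(h)\times\Lambda$ such that
$$(v_i-b)(\mu,\lambda)\le(v_i+b)(\nu_i,\mu_{-i},\lambda)\quad\text{for all $i$ and all }\nu\in\Sigma(h).\tag{1}$$

**Definition 2.3** The constraint $h$ *traps* $(v,b)$ if $Z(h,v,b)\subseteq\Sigma^\circ(h)\times\Lambda$. It traps $v$ if it traps $(v,0)$.

**Remark 2.1** (i) If $w$ is continuous and $|w-v|\le b$, then $Z(h,w,0)\subseteq Z(h,v,b)$. So a constraint which traps $(v,b)$ traps $w$.

(ii) If $h$ traps $w$ and $(\mu,\lambda)\in Z(h,w,0)$, then $\mu$ is an unconstrained equilibrium of $w(\cdot,\lambda)$. Indeed, $\mu_i$ is a local, hence a global, minimizer of an affine function on $P_i$.

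We shall give players 1 and 2 auxiliary coordinates and then remove them. Let $Y_i=X_i\times Q_i$, where $Q_i$ is a finite product of compact intervals, reduced to a point for $i\ge3$. The preceding definitions apply to $Y=\prod Y_i$. We use the same symbol for a map and for the induced map on measures. The projection of $Y$ onto $X$ is $\pi$.

**LEMMA 2.2** *There are continuous maps $s_i^k:X_i\to Y_i$, whose products $s^k$ satisfy $\pi s^k=\mathrm{id}$, with the following properties.*

(i) *Every profile on $Y$ is the limit of a sequence $\{s^k\nu^k\}$ with $\nu^k\in P$.*

(ii) *Let $\hat h,\hat v,\hat b$ be given for $Y$, and let $W$ be an open set containing $Z(\hat h,\hat v,\hat b)$. For all large $k$, $\hat h\circ s^k$ is a constraint and*
$$(\mu,\lambda)\in Z(\hat h\circ s^k,\ \hat v\circ s^k,\ \hat b\circ s^k+1/k)\ \Longrightarrow\ (s^k\mu,\lambda)\in W.$$

*Proof.* For $i\ge3$ use the identity. For $i=1,2$, by (A1), $Y_i$ has a finite $1/k$-net whose points have distinct first coordinates. By Tietze's theorem this net lies on the graph of a continuous map $X_i\to Q_i$, which defines $s_i^k$. Moving mass to nearest points of the net gives (i). In particular, $\hat h\circ s^k$ is eventually a constraint.

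If the implication fails for infinitely many $k$, we obtain counterexamples $(\mu^k,\lambda_k)$ with $(s^k\mu^k,\lambda_k)\to(\mu,\lambda)\notin W$ along a subsequence. Clearly $\mu\in\Sigma(\hat h)$. For $\nu\in\Sigma^\circ(\hat h)$, the profiles $\nu^k$ from (i) eventually lie in $\Sigma(\hat h\circ s^k)$. Passing to the limit gives (1) for $\hat v,\hat b$ and this $\nu$. By density it holds for all $\nu\in\Sigma(\hat h)$. Thus $(\mu,\lambda)\in W$, a contradiction. □

Taking all $Q_i$ to be points, we see that an open set containing $Z(h,w,0)$ contains $Z(h,w,\alpha)$ for small constants $\alpha>0$.

The next lemma places a trap around any sufficiently accurate approximate equilibrium. It is needed only in sections 4 and 5.

**LEMMA 2.3** *Let $\Lambda$ be a singleton, $L\ge1$ and $0<\varepsilon\le1$. There is $\alpha>0$, depending only on $n,L,\varepsilon$, with the following property. If $w\in C(X,R^n)$, $|w|\le L$, and $\mu^*$ is an $\alpha$-equilibrium of $w$, then there are $p\in C(X,R^n)$ and a constraint $h$ such that $|p|\le\varepsilon$, $\sum p_i=0$, $h$ traps $w+p$, and $d(\mu,\mu^*)\le\varepsilon$ on $\Sigma(h)$.*

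*Proof.* Put $\eta=\varepsilon/(2n)$, $\delta=\eta/(2nL)$ and $\alpha=\eta\delta/(20n)$. Choose finite continuous partitions of unity $(\beta_{i,c})_{c\in C_i}$ on $X_i$, with supports of diameter at most $\varepsilon/4$, and points $x_{i,c}$ in the supports. Take them so fine that $w$ is within $\alpha$ of
$$\tilde w(x)=\sum_{c_1,\dots,c_n}w(x_{1,c_1},\dots,x_{n,c_n})\prod_i\beta_{i,c_i}(x_i).$$
Let $G_i=(\beta_{i,c}-\beta_{i,c}(\mu_i^*))_{c\in C_i}$ and $N_i(\mu_i)=\|G_i(\mu_i)\|_1$. If all $N_i\le\delta$, then $d(\mu,\mu^*)\le\varepsilon/2+\delta\le\varepsilon$.

Introduce auxiliary coordinates $\tau^i\in[-1,1]^{C_i}$. Player 2 chooses $\tau^1$, and player 1 chooses all the others. Each player $i$ pays $\eta\,\tau^i\cdot G_i(x_i)$ to the player who chooses $\tau^i$. The net payments $\hat p_i$ have sum zero, and $|\hat p|\le2n\eta=\varepsilon$. Put $\hat h_i=N_i-\delta$.

Take a profile in $Z(\hat h,w+\hat p,0)$, with projection $\mu$, and let $N=\sum N_i(\mu_i)$. Comparing $w$ with $\tilde w$ gives
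$$\begin{aligned}w_i(\mu_i^*,\mu_{-i})-w_i(\mu)&=w_i(\mu^*)-w_i(\mu_i,\mu^*_{-i})-\int w_i\,d\big[(\mu_i-\mu_i^*)\otimes(\mu_{-i}-\mu_{-i}^*)\big]\\&\le\alpha+4\alpha+LN_iN.\end{aligned}$$
Let player $i$ deviate by drawing $x_i$ from $\mu_i^*$ and setting each $\tau^j$ under his control equal to the sign vector of $G_j(\mu_j)$. He pays zero on average and receives $\eta N_j$ from each such $j$. Summing (1) over these $n$ deviations yields $\eta N\le5n\alpha+LN^2$. As $LN\le Ln\delta=\eta/2$, we get $N\le10n\alpha/\eta<\delta$. So $\hat h$ traps $w+\hat p$. Apply Lemma 2.2 with $W=\Sigma^\circ(\hat h)$, and take $p=\hat p\circ s^k$ and $h=\hat h\circ s^k$ for large $k$. □

## 3 Nash equilibrium problem (NEP).

**Definition 3.1** A product $\Sigma=\prod\Sigma_i$ of nonempty compact convex sets $\Sigma_i\subseteq P_i$ is a *reduction* of (NEP) if, for every $\lambda$,

(R1) $\mu\{F(\cdot,\lambda)\in D\}=1$ for all $\mu\in P$ with $\mu_1\in\Sigma_1$ or $\mu_2\in\Sigma_2$;

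(R2) if $\mu\in\Sigma$ and $f(\mu,\nu,\lambda)\ge0$ for all $\nu\in\Sigma$, then $\mu\in S(\lambda)$.

**THEOREM 3.1** *Assume* (A1) *and* (A2). *For generic $(F,g)\in\mathcal D$,* (NEP) *has a reduction. For any reduction $\Sigma$,*

(i) *for every $\lambda$, the set $S(\lambda)\cap\Sigma$ is nonempty and consists of regular profiles;*

(ii) *$f$ is continuous on $\Sigma\times P\times\Lambda$, and $(\mathrm{NEP}^\Sigma)$ is parametrically well-posed.*

We first prove two lemmas. They also cover the *zero-sum case*, in which $n=2$, $\varphi_1+\varphi_2=0$, and $\mathcal D$ is replaced by its closed subspace $\mathcal D_0=\{(F,g):g_1+g_2=0\}$.

**LEMMA 3.1** *Let $(F,g)\in\mathcal D$, and let $\psi=\sum_{a=1}^m\theta_a\varphi(e_a)$ be an $r$-relaxation of $\varphi\circ F$, with $|\varphi(e_a)|\le M$ and $M\ge1$. Assume that $h$ traps $w=\psi+g$. For every $\varepsilon>0$ there are $(F',g')\in\mathcal D$, continuous functions $v:X\times\Lambda\to R^n$ and $\chi:X\times\Lambda\to[0,1]$, a number $\zeta\in(0,\varepsilon]$ and a constraint $h'$ such that*

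(a) *$\|F'-F\|_\infty\le r$ and $\|g'-g\|_\infty\le\varepsilon$;*

(b) *$|v-g'|\le M$, and wherever $\chi<1$, $F'$ equals one of the $e_a$ and $v=\varphi\circ F'+g'$;*

(c) *$\chi(\mu,\lambda)\le\varepsilon$ whenever $h_1'(\mu_1)\le0$ or $h_2'(\mu_2)\le0$;*

(d) *$\Sigma(h')$ is an $\varepsilon$-dense subset of $\Sigma(h)$;*

(e) *if $(\mu,\lambda)\in Z(h',v,2M\chi+2\zeta)$, then $\mu\in\Sigma^\circ(h')$ and $\mu$ is an $\varepsilon$-equilibrium of $w(\cdot,\lambda)$.*

*In the zero-sum case, $g_1'+g_2'=v_1+v_2=0$.*

*Proof. Step 1 (constants).* Let $W_0$ consist of the $(\mu,\lambda)$ such that $\mu\in\Sigma^\circ(h)$ and each player's best deviation in $w(\cdot,\lambda)$ gains less than $\varepsilon$. This set is open and contains $Z(h,w,0)$, by Remark 2.1. Choose $0<\alpha\le\min\{\varepsilon,1\}$ with $Z(h,w,\alpha)\subseteq W_0$, and put
$$\eta=\frac{\alpha}{8},\qquad\delta=\frac{\eta}{6M},\qquad\kappa=\frac{\eta\delta}{200},\qquad\ell=\frac{\kappa}{4mM}.$$

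*Step 2 (the lottery).* Let $\omega_0=0$ and $\omega_a=\theta_1+\dots+\theta_a$. For $z\in X\times\Lambda$ and $t\in R$, define
$$q_a(z,t)=\ell^{-1}\,\mathrm{Leb}\Big([t,t+\ell]\cap\big([\omega_{a-1}(z),\omega_a(z))+\mathbb Z\big)\Big).$$
These functions are continuous, are 1-periodic in $t$, and have sum 1. Also $\int_0^1q_a\,dt=\theta_a$, and $q_a=0$ wherever $\theta_a=0$. Let $\hat\chi(z,t)$ be the truncation to $[0,1]$ of
$$2-\ell^{-1}\mathrm{dist}\big(t,\{\omega_1(z),\dots,\omega_m(z)\}+\mathbb Z\big).$$
Where $\hat\chi<1$, one of the $q_a$ equals 1. Put $H_0=M\hat\chi$ and $H_i=\sum_aq_a\varphi_i(e_a)$ for $i\ge1$. All these functions are bounded by $M$. Their means $\bar H_i=\int_0^1H_i\,dt$ satisfy $\bar H_0\le4\ell mM=\kappa$ and $\bar H_i=\psi_i$ for $i\ge1$.

Give player $j\in\{1,2\}$ an auxiliary coordinate $t_j\in[0,1]$, and evaluate the above functions at $t=t_1+t_2$. Choose finite continuous partitions of unity $(\beta_{j,c})_{c\in C_j}$ on $X_j\times[0,1]$, and points $y_{j,c}$, such that each $H_i$, $0\le i\le n$, is uniformly within $\kappa$ of
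$$\sum_{c,c'}\beta_{1,c}(x_1,t_1)\,\beta_{2,c'}(x_2,t_2)\,H_i(y_{1,c},y_{2,c'},x_3,\dots,x_n,\lambda).\tag{2}$$
Put
$$G_j(x_j,t_j)=\Big(\beta_{j,c}(x_j,t_j)-\int_0^1\beta_{j,c}(x_j,t)\,dt\Big)_{c\in C_j},\qquad N_j(\mu_j)=\|G_j(\mu_j)\|_1\le2.$$
The function $N_j$ is continuous and convex. It vanishes if $t_j$ is uniform and independent of $x_j$.

Let $\Delta_j$ be the law of $(x_j,t_j)$ minus the product of the law of $x_j$ with Lebesgue measure. Averaging $H_i$ over either $t_1$ or $t_2$ gives $\bar H_i$. Hence, for every profile $\mu$ of the enlarged game,
$$H_i(\mu,\lambda)-\bar H_i(\pi\mu,\lambda)=\int H_i\,d(\Delta_1\otimes\Delta_2\otimes\mu_3\otimes\dots\otimes\mu_n).$$
Each $\Delta_j$ has total variation at most 2, and the numbers $\int\beta_{j,c}\,d\Delta_j$ are the coordinates of $G_j(\mu_j)$. So (2) gives
$$|H_i(\mu,\lambda)-\bar H_i(\pi\mu,\lambda)|\le MN_1N_2+4\kappa,\qquad0\le i\le n.\tag{3}$$

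*Step 3 (the payments).* Give player $j\in\{1,2\}$ a further coordinate $\tau_j\in[-1,1]^{C_{3-j}}$. Define
$$p_1=-p_2=\eta\big[\tau_2\cdot G_1(x_1,t_1)-\tau_1\cdot G_2(x_2,t_2)\big],\qquad p_i=0\quad(i\ge3),$$
so that $|p|\le4\eta$. Put $\hat v_i=H_i+g_i+p_i$ and $\hat b=2H_0$. By (3), for either sign and $1\le i\le n$,
$$|(\hat v_i\pm\hat b)(\mu,\lambda)-w_i(\pi\mu,\lambda)-p_i(\mu)|\le3MN_1N_2+14\kappa.\tag{4}$$
Let $\hat h_j=\max\{h_j\circ\pi,\,N_j-\delta\}$ for $j=1,2$, and $\hat h_i=h_i$ otherwise. The *lift* of $\nu\in P$ is obtained by adjoining independent uniform $t_1,t_2$ and $\tau_1=\tau_2=0$. Lifting sends $\Sigma(h)$ into $\Sigma(\hat h)$ and $\Sigma^\circ(h)$ into $\Sigma^\circ(\hat h)$. In particular, $\hat h$ is a constraint.

We claim that $Z(\hat h,\hat v,\hat b)$ lies in the open set
$$W=\{(\mu,\lambda):\mu\in\Sigma^\circ(\hat h),\ (\pi\mu,\lambda)\in W_0\}.$$
Let $(\mu,\lambda)\in Z(\hat h,\hat v,\hat b)$. Apply (1) to the lifts of the elements of $\Sigma(h)$ and use (4). Since $4\eta+3M\delta^2+14\kappa\le\alpha$, we obtain $(\pi\mu,\lambda)\in Z(h,w,\alpha)\subseteq W_0$. It remains to show that the numbers $N_j=N_j(\mu_j)$ are less than $\delta$.

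Let player $j\in\{1,2\}$ keep the law of $x_j$, make $t_j$ uniform and independent, and take for $\tau_j$ the sign vector of $G_{3-j}(\mu_{3-j})$. This deviation is feasible and leaves the expectation of $w_j$ unchanged. After it, the product term in (4) vanishes and the expectation of $p_j$ is $-\eta N_{3-j}$. Thus (1) and (4) give
$$p_j(\mu)-3MN_1N_2-14\kappa\le-\eta N_{3-j}+14\kappa.$$
Add the two inequalities. Using $p_1+p_2=0$ and $N_1,N_2\le\delta$, we get
$$\eta(N_1+N_2)\le6MN_1N_2+56\kappa\le\tfrac{\eta}{2}(N_1+N_2)+56\kappa.$$
Therefore $N_1+N_2\le112\kappa/\eta<\delta$, which proves the claim.

*Step 4 (removing the auxiliary coordinates).* Take $s=s^k$ from Lemma 2.2, with $k$ large, and set
$$F'=\sum_a(q_a\circ s)e_a,\quad g'=g+p\circ s,\quad v=\hat v\circ s,\quad\chi=\hat\chi\circ s,\quad h'=\hat h\circ s,\quad\zeta=\frac1{2k}.$$
Properties (a), (b) and the zero-sum assertion hold by construction, and (e) follows from the claim and Lemma 2.2(ii). In (c) we have $N_1N_2\le2\delta$ at $s\mu$, so (3) gives $\chi(\mu,\lambda)\le2\delta+5\kappa\le\varepsilon$.

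For (d), the inclusion follows from $\pi s=\mathrm{id}$. Fix a finite $\varepsilon/2$-net of $\Sigma(h)$ inside $\Sigma^\circ(h)$. For each of its points $\nu$, choose $\nu^k$ such that $s^k\nu^k$ tends to the lift of $\nu$. Then $\nu^k\to\nu$, and $\nu^k\in\Sigma(\hat h\circ s^k)$ for large $k$. This gives (d). □

**LEMMA 3.2** *Let $\psi$ be an $r$-relaxation of $\varphi\circ F_0$, and let $h$ trap $\psi+g_0$. The ball of radius $2r$ about $(F_0,g_0)$ contains a nonempty open set in which generic data admit a reduction $\Sigma\subseteq\Sigma(h)$. In the zero-sum case this holds in $\mathcal D_0$, and $\Sigma$ can be chosen so that, for every $\lambda$,*

(R3) *if $\mu\in P$ and $f(\mu,\nu,\lambda)\ge0$ for all $\nu\in\Sigma$, then $\mu\in\Sigma$.*

*Proof.* Let $M\ge1$ bound $|\varphi|$ on the closed ball of radius $\|F_0\|_\infty+3r$ about 0. We use the Banach–Mazur game, in which two players alternately choose nested nonempty open sets. A set is residual if the second player can force the intersection to lie in it ([12], 8.33).

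At stage $k$ we apply Lemma 3.1 to a game $w_k$, with a tolerance $\varepsilon_k$. At stage 1 we use the given data and constraint, $w_1=\psi+g_0$ and $\varepsilon_1=r$. Denote the output of stage $k$ by $F_k,g_k,v^k,\chi_k,\zeta_k,h^k$, and put $b_k=2M\chi_k+\zeta_k$.

Choose $0<\rho_k\le\zeta_k/2$ such that, for each point $e_a$ used at this stage, the closed ball of radius $2\rho_k$ about $e_a$ lies in $O_k$, and $|\varphi(e)-\varphi(e_a)|\le\zeta_k/2$ for all $e\in D$ in that ball. Let $U_k$ be the open ball of radius $\rho_k$ about $(F_k,g_k)$. By (b), for $(F,g)\in U_k$ and $z\in X\times\Lambda$,
$$\chi_k(z)<1\ \Longrightarrow\ F(z)\in O_k,\tag{5}$$
$$e\in D,\ \|e-F(z)\|\le\rho_k\ \Longrightarrow\ |\varphi(e)+g(z)-v^k(z)|\le b_k(z).\tag{6}$$
If $\chi_k(z)=1$, the last estimate uses only the bound $M$.

We play the game in $U_1$. Suppose the opponent chooses $V\subseteq U_k$. Pick $(F,g)\in V$ and $0<\varepsilon_{k+1}\le\rho_k$ such that $V$ contains the ball of radius $2\varepsilon_{k+1}$ about $(F,g)$ and, for all $i$ and $\lambda$,
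$$d(\mu,\mu')\le2\varepsilon_{k+1}\ \Longrightarrow\ |(v_i^k+b_k)(\mu,\lambda)-(v_i^k+b_k)(\mu',\lambda)|\le\zeta_k.\tag{7}$$
Let $w_{k+1}$ be the sum of $g$ and an $\varepsilon_{k+1}$-relaxation of $\varphi\circ F$. By (6),
$$|w_{k+1}-v^k|\le b_k.\tag{8}$$
So $h^k$ traps $w_{k+1}$, by (e) and Remark 2.1. Apply Lemma 3.1 to $h^k$, with radius and tolerance $\varepsilon_{k+1}$. Our answer is the resulting ball $U_{k+1}\subseteq V$. Note that $\varepsilon_{k+1}\le\varepsilon_k/2$.

Now let $(F,g)\in\bigcap U_k$ and $\Sigma=\bigcap\Sigma(h^k)$. This is a product of nonempty compact convex sets. By (d), it is $2\varepsilon_{k+1}$-dense in $\Sigma(h^k)$.

If $\mu_1\in\Sigma_1$ or $\mu_2\in\Sigma_2$, then (c) and (5) give $\mu\{F(\cdot,\lambda)\notin O_k\}\le\varepsilon_k$ for all $k$. As the $O_k$ decrease, (R1) follows. For these profiles, (6) and (c) also give
$$|u-v^k|\le b_k\ \text{ almost surely},\qquad b_k(\mu,\lambda)\le(2M+1)\varepsilon_k.\tag{9}$$

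Let $\mu$ satisfy the hypothesis of (R2). For $\nu\in\Sigma$,
$$(v_i^k-b_k)(\mu,\lambda)\le u_i(\mu,\lambda)\le u_i(\nu_i,\mu_{-i},\lambda)\le(v_i^k+b_k)(\nu_i,\mu_{-i},\lambda).$$
By (7), $(\mu,\lambda)\in Z(h^k,v^k,b_k+\zeta_k)$ for every $k$. Applying (e) at stage $k+1$, we see that $\mu$ is an $\varepsilon_{k+1}$-equilibrium of $w_{k+1}(\cdot,\lambda)$. Every unilateral deviation leaves $\mu_1$ or $\mu_2$ unchanged. So, by (8) and (9), no deviation gains more than $\varepsilon_{k+1}+4(2M+1)\varepsilon_k$ in $u(\cdot,\lambda)$. Letting $k\to\infty$ proves (R2).

In the zero-sum case,
$$f(\mu,\nu,\lambda)=u_1(\nu_1,\mu_2,\lambda)+u_2(\mu_1,\nu_2,\lambda).\tag{10}$$
Hence the set $\Gamma$ of profiles satisfying the hypothesis of (R3) is convex. By (R1) and Lemma 2.1, the game restricted to $\Sigma$ is continuous. It has an equilibrium by Glicksberg's fixed point theorem [9], so $\Gamma$ meets $\Sigma$. For $\mu\in\Gamma$ and $\nu\in\Sigma(h^k)$, (7), (9) and (10) give
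$$(v_1^k+b_k)(\nu_1,\mu_2,\lambda)+(v_2^k+b_k)(\mu_1,\nu_2,\lambda)\ge-2\zeta_k.$$
If also $\mu\in\Sigma(h^k)$, take first $\nu_2=\mu_2$ and then $\nu_1=\mu_1$. Since $v^k_1+v^k_2=0$, we find that $(\mu,\lambda)\in Z(h^k,v^k,b_k+\zeta_k)$, and so $\mu\in\Sigma^\circ(h^k)$. Thus $\Gamma\cap\Sigma(h^k)$ is nonempty, closed and open in the connected set $\Gamma$. It follows that $\Gamma\subseteq\Sigma(h^k)$ for all $k$, which is (R3). □

We shall use the following form of the Banach category theorem ([12], 8.29): every set is residual in the union of all open sets in which it is residual.

*Proof of Theorem 3.1.* The constraint $h_i\equiv-1$ traps every continuous game. By Lemma 3.2, the data admitting a reduction are residual in a nonempty open subset of every ball. Hence they are residual in $\mathcal D$.

Let $\Sigma$ be a reduction. By (R1), its profiles are regular at every $\lambda$. By Lemma 2.1, $u$ is continuous on $\Sigma\times\Lambda$ and $f$ is continuous on $\Sigma\times P\times\Lambda$. The game restricted to $\Sigma$ has an equilibrium at each $\lambda$ by [9], and (R2) gives (i). An approximating sequence in the compact set $\Sigma$ has a cluster point, which is a solution by continuity of $f$. □

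Approximate equilibria require no perturbation of $g$.

**COROLLARY 3.1** *Assume* (A1) *and* (A2). *For generic $F\in C(X\times\Lambda,E)$, the game $\varphi\circ F+g$ has an $\varepsilon$-equilibrium for every continuous $g$, every $\lambda$ and every $\varepsilon>0$. In the zero-sum case, $\varphi\circ F$ therefore has a value at every $\lambda$.*

*Proof.* The space of the functions $g$ is separable. By the Kuratowski–Ulam theorem ([12], 8.41–8.42), for generic $F$ a reduction exists for a dense set of $g$. An equilibrium for $g'$ is a $2\|g-g'\|_\infty$-equilibrium for $g$. □

In particular, let $X\subseteq E=R^m$ and let $\varphi$ be any bounded Borel game on $X$, extended by zero. Under (A1), the conclusions apply to generic $F$ near the inclusion map, that is, after an arbitrarily small continuous distortion of the action profile.

**Example 3.1** (one action space without isolated points is not enough). Let $n=2$ and $X_1=[0,1]$, and let $X_2$ have an isolated point $\bar x_2$. Take $E=R$ and $\varphi_2=0$. Let $\varphi_1(p/q)=1/q$ for reduced fractions with $q>0$, and $\varphi_1=1$ at irrationals. On a nonempty open set of data, $\bar x_2$ is strictly dominant. For generic $F$, the function $F(\cdot,\bar x_2)$ is constant on no interval. The infimum of $u_1(\cdot,\bar x_2)$ is then $\min g_1(\cdot,\bar x_2)$, and it is not attained. So there is no equilibrium.

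**Example 3.2** (the uniform norm cannot be replaced by the Lipschitz norm). Let $X_1=X_2=[-1,1]$, $E=R$, $\varphi=(1_{[0,\infty)},0)$, $F(x)=x_1$ and $g(x)=(-x_1/2,x_2)$. This is a variant of Example 2.3 of [1]. After any perturbation which is small in the Lipschitz norm, player 2 must choose $-1$. The function $F(\cdot,-1)$ is still strictly increasing, with a zero near 0, and $g_1(\cdot,-1)$ is still strictly decreasing. Player 1 approaches his infimum from the left of this zero and cannot attain it.

**Remark 3.1** Theorem 3.1 of [1] assumes solvability and upper 0-level closedness of $f$ on the constraint sets. For $(\mathrm{NEP}^\Sigma)$ both are now conclusions. The set $\Sigma$ depends on the data but not on $\lambda$, and it does not restrict deviations.

## 4 Zero-sum problem.

In the zero-sum case we obtain well-posedness with no restriction on strategies.

**THEOREM 4.1** *Assume* (A1), (A2), *$n=2$ and $\varphi_1+\varphi_2=0$. For generic $(F,g)\in\mathcal D_0$,*

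(i) (NEP) *is parametrically well-posed, and its value is continuous on $\Lambda$;*

(ii) *if $\Lambda$ is a singleton,* (NEP) *is uniquely well-posed.*

*Proof.* (i) As in the proof of Theorem 3.1, generic data have a reduction $\Sigma$ satisfying (R3), and all $S(\lambda)$ are nonempty. Let $\mu$ be a cluster point of an approximating sequence for $\lambda_k\to\lambda$. For $\nu\in\Sigma$, the function $f(\cdot,\nu,\cdot)$ is continuous on all of $P\times\Lambda$, by (10), (R1) and Lemma 2.1. Hence $f(\mu,\nu,\lambda)\ge0$. Now (R3) and (R2) give $\mu\in S(\lambda)$. The value equals $\min_{\Sigma_1}\max_{\Sigma_2}u_1$, so it is continuous.

(ii) Fix an integer $m\ge1$, data $(F,g)\in\mathcal D_0$ and $0<r\le1/m$. Take an $r$-relaxation $\psi$ of $\varphi\circ F$ and an equilibrium of the continuous game $\psi+g$. Lemma 2.3 gives a zero-sum $p$ with $|p|\le r$, and a constraint $h$ which traps $\psi+g+p$ and satisfies $\mathrm{diam}\,\Sigma(h)\le2/m$. By Lemma 3.2 and (R3), $S\subseteq\Sigma(h)$ for generic data in a nonempty open set within $3r$ of $(F,g)$. Since $(F,g)$ and $r$ were arbitrary, $\mathrm{diam}\,S\le2/m$ generically. Intersect over $m$ and use (i). □

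**Example 4.1** (the zero-sum assumption cannot be dropped). Let $X_1=X_2=\Lambda=[0,1]$ and $E=R^3$ with the maximum norm. Let $\varphi_1=\varphi_2$ equal $-1$ on $\mathbb Q^3$ and 0 elsewhere. Consider data at distance less than $1/10$ from $F=\mathrm{id}$, $g=(x_1/2,x_2/2)$.

For generic $F$, each $\lambda$ has at most one $x$ with $F(x,\lambda)\in\mathbb Q^3$. Indeed, fix $q,q'\in\mathbb Q^3$ and $m$. The system $F(x,\lambda)=q$, $F(x',\lambda)=q'$ has six equations and five unknowns. By compactness and transversality, it has no solution with $|x-x'|\ge1/m$ for an open dense set of $F$. When such a unique $x$ exists, it is a pure equilibrium at $\lambda$.

By Brouwer's theorem, the range of $F$ contains $[1/10,9/10]^3$. In this cube choose rational points tending to some $q\notin\mathbb Q^3$ with $q_1=4/5$. Their preimages have a cluster point $(x,\lambda)$ with $F(x,\lambda)=q$ and $x_1>7/10$. There player 1 gains by moving to 0. So (NEP) is not well-posed at $\lambda$.

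**Remark 4.1** For continuous zero-sum games, generic uniqueness is classical; see for instance [13]. In Theorem 4.1 the function $\varphi$ may be discontinuous at every point.

## 5 Approximate equilibria and sharing rules.

In this section $\Lambda$ is a singleton and the game need not be zero-sum. With $B(e,r)$ denoting an open ball, put
$$\Phi(e)=\bigcap_{r>0}\overline{\mathrm{conv}}\ \varphi\big(D\cap B(e,r)\big).$$
This map is upper semicontinuous, has nonempty compact convex values, and does not depend on the choice of $D$. A *sharing rule* for $(F,g)$ is a Borel selection of $\Phi\circ F+g$. Simon and Zame [19] proved that some sharing rule has a mixed equilibrium.

**THEOREM 5.1** *Assume* (A1) *and* (A2), *and let $\Lambda$ be a singleton. Generic $(F,g)\in\mathcal D$ have the following property. If $(F_k,g_k)\to(F,g)$, $\varepsilon_k\to0$, and $\mu^k$ is an $\varepsilon_k$-equilibrium of some sharing rule for $(F_k,g_k)$, then $d(\mu^k,S)\to0$. In particular,*

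(i) *every equilibrium of a sharing rule for $(F,g)$ is a limit of Nash equilibria of $\varphi\circ F+g$;*

(ii) *if $\varphi(e)\in\Phi(e)$ for all $e$, then $d(\mu^k,S)\to0$ for all $\varepsilon_k$-equilibria $\mu^k$ of the games $\varphi\circ F_k+g_k$.*

*Proof.* Fix a countable base of $P$. For a basic set $V$, let $A_V$ be the set of data having an equilibrium in $V$. Let $U_V$ be the union of the open sets in which $A_V$ is residual. Then $\overline{U_V}\setminus A_V$ is meager.

We show that $(F,g)\in\overline{U_V}$ whenever a sequence as in the theorem has a cluster point $\mu\in V$. This suffices: outside $\bigcup_V(\overline{U_V}\setminus A_V)$ all cluster points then lie in $\overline S$, and $P$ is compact.

Let $0<r\le1$ be so small that $V$ contains the closed ball of radius $2r$ about $\mu$. Put
$$L=1+\|g\|_\infty+\sup\{|\varphi(e)|:\|e\|\le\|F\|_\infty+1\}.$$
Take $\alpha$ from Lemma 2.3 for $L$ and $\varepsilon=r$, and put $\gamma=\alpha/7$. Fix $k$ with
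$$d(\mu^k,\mu)\le r,\qquad\|F_k-F\|_\infty<r/3,\qquad\|g_k-g\|_\infty\le\gamma,\qquad\varepsilon_k\le\gamma.$$
Write the corresponding sharing rule as $\xi+g_k$, with $\xi(x)\in\Phi(F_k(x))$.

Choose finite continuous partitions of unity $(\beta_{i,c})$ on $X_i$ such that, on each product of supports, $F$ oscillates by less than $r/3$ and $g$ by at most $\gamma$. Let $\nu_{i,c}$ be the normalization of $\beta_{i,c}\mu_i^k$. If this measure is zero, take any probability on the support of $\beta_{i,c}$. For $c=(c_1,\dots,c_n)$, put $\beta_c=\prod\beta_{i,c_i}$ and $\nu_c=\bigotimes\nu_{i,c_i}$, and define
$$\tilde u(x)=\sum_c\beta_c(x)\,(\xi+g_k)(\nu_c).$$
Playing $x_i$ in $\tilde u$ amounts to playing $\sum_{c_i}\beta_{i,c_i}(x_i)\nu_{i,c_i}$ in $\xi+g_k$. This operation preserves $\mu_i^k$. Hence $\mu^k$ is a $\gamma$-equilibrium of $\tilde u$.

Pick $x_c$ in the support of $\beta_c$. On this support $\xi$ takes values in $\overline{\mathrm{conv}}\,\varphi(D\cap B(F(x_c),2r/3))$. So $\xi(\nu_c)$ is within $\gamma$ of a finite convex combination $\sum_at_{c,a}\varphi(e_{c,a})$, with $t_{c,a}>0$ and $e_{c,a}\in D\cap B(F(x_c),2r/3)$. Then
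$$\psi=\sum_{c,a}t_{c,a}\beta_c\,\varphi(e_{c,a})$$
is an $r$-relaxation of $\varphi\circ F$, with $|\psi+g|\le L$ and $|\psi+g-\tilde u|\le3\gamma$. Thus $\mu^k$ is an $\alpha$-equilibrium of $\psi+g$.

Lemma 2.3 gives $p$ with $|p|\le r$, and a constraint $h$ which traps $\psi+g+p$ and satisfies $\Sigma(h)\subseteq V$. By Lemma 3.2 and Theorem 3.1(i), $U_V$ contains a point within $3r$ of $(F,g)$. Let $r\to0$. □

**Remark 5.1** Assertion (ii) is well-posedness in the metric sense of [3], with perturbations of the data allowed. Its hypothesis holds if $E=R^n$ and $\varphi(e)=(\varphi_1(e_1),\dots,\varphi_n(e_n))$ with monotone $\varphi_i$. Indeed, $\Phi(e)$ is then the product of the intervals between the one-sided limits. Every game whose costs are sums of a bounded pseudocontinuous function and a continuous one has this form. We do not assert that $S$ is closed, so (ii) does not assert that cluster points are solutions.

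**Example 5.1** (the hypothesis of (ii) cannot be dropped). Take $X$, $E$ and $\varphi$ from Example 4.1, with no parameter, and $g$ at distance less than $1/10$ from $(x_1/2,x_2/2)$. A generic map $F:[0,1]^2\to R^3$ misses $\mathbb Q^3$, and then $\int x_1\,d\mu_1\le2/5$ on $S$. By the Baire theorem, $F$ is a limit of maps $F_k$ taking a value in $\mathbb Q^3$ at $(1,1)$ and nowhere else. The point $(1,1)$ is an equilibrium for every $(F_k,g)$, and it has positive distance from $S$.

## 6 Multilevel equilibrium problems.

Consider $n$ players and finitely many levels $t=1,\dots,T$. At level $t$ the players observe all earlier actions and move simultaneously. Player $i$ chooses from a nonempty compact metric space $X_i^t$, which is a singleton if he is inactive. Put $X^t=\prod_iX_i^t$ and $\Lambda_t=X^1\times\dots\times X^{t-1}$. The costs form a continuous map $J:X^1\times\dots\times X^T\to R^n$.

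A strategy profile consists of Borel maps $\sigma^t$ from $\Lambda_t$ to the mixed profiles on $X^t$. It is *subgame perfect* if it induces a Nash equilibrium after every history. For $T=2$ this is the multi-leader form of an equilibrium problem with equilibrium constraints.

**THEOREM 6.1** *Assume that, for each $t<T$, at least two of the spaces $X_1^t,\dots,X_n^t$ have no isolated points. Then a subgame perfect equilibrium exists for generic $J\in C(X^1\times\dots\times X^T,R^n)$.*

*Proof.* Let $\mathcal G_t=C(X^t\times\dots\times X^T,R^n)$ and $\mathcal G_{T+1}=R^n$. Write $\mathcal G_t=E_t\oplus R^n$, where $E_t$ consists of the functions vanishing at a fixed point and $R^n$ denotes the constants. Thus $E_{T+1}=\{0\}$ and, up to equivalent norms,
$$\mathcal G_t=C(X^t,E_{t+1}\times R^n),\qquad\mathcal G_1=C(X^t\times\Lambda_t,E_{t+1}\times R^n).\tag{11}$$

We construct, backwards in $t$, dense $G_\delta$ sets $D_t\subseteq E_t$ and continuous maps $\varphi^t:D_t\to R^n$ such that
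$$|\varphi^t(e)+y|\le\|e+y\|_\infty\qquad(e\in D_t,\ y\in R^n).\tag{12}$$
Extended by zero, $\varphi^t$ satisfies (A2). Start with $D_{T+1}=\{0\}$ and $\varphi^{T+1}=0$.

Given $\varphi^{t+1}$, each $(F,g)\in\mathcal G_t$ defines the *stage game* $\varphi^{t+1}\circ F+g$ on $X^t$. Regularity refers to $D_{t+1}=\bigcap O_k$. We claim that the set $\mathcal R$ of triples $(F,g,\mu)$ such that $\mu$ is a regular equilibrium is a $G_\delta$ set. Indeed, since $X_i^t$ is compact, the function
$$(F,\mu)\mapsto\inf_{x_i}\mu_{-i}\{F(x_i,\cdot)\in O_k\}$$
is lower semicontinuous. Regularity means that these countably many functions equal 1, which is a $G_\delta$ condition. Among regular triples, the equilibrium inequalities define a closed set, by Lemma 2.1.

The projection of $\mathcal R$ to $\mathcal G_t$ is residual. This follows from Theorem 3.1 for $t<T$, and from [9] for $t=T$. The projection is invariant under adding constants, so by the Kuratowski–Ulam theorem its trace on $E_t$ is residual. The Jankov–von Neumann theorem ([12], 18.1) gives on this trace a selection of regular equilibria, measurable for the $\sigma$-algebra generated by the analytic sets. It has the Baire property, so it restricts to a continuous map $m_t$ on a dense $G_\delta$ set $D_t\subseteq E_t$.

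Let $\varphi^t(e)$ be the expected cost vector of the stage game of $e$ at $m_t(e)$. It is continuous on $D_t$ by Lemma 2.1. Integrating (12) for $t+1$, and using regularity, gives (12) for $t$. This completes the construction.

Now apply Theorem 3.1 for each $t<T$, using the second identification in (11). For $t=T$ use [9], with no restriction on the profiles. For generic $J$ and every $t$, we obtain a compact set of pairs $(\lambda,\mu)$ which projects onto $\Lambda_t$, and in which $\mu$ is a regular equilibrium of the stage game of $J(\lambda,\cdot)$. This set has a Borel selection $\bar\sigma^t$ ([12], 12.13).

Write $J(\lambda,\cdot)=e+y$ with $e\in E_t$ and $y\in R^n$, and define
$$\sigma^t(\lambda)=\begin{cases}m_t(e),&\text{if }e\in D_t,\\ \bar\sigma^t(\lambda),&\text{otherwise.}\end{cases}$$
This map is Borel, and its value is always a regular equilibrium of the stage game. By backward induction and regularity, the expected cost of following $\sigma$ after $\lambda$ is $\varphi^t(e)+y$ whenever $e\in D_t$.

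Consider any history in $\Lambda_t$ and any unilateral deviation at level $t$ alone. By regularity, the next subgame lies in $D_{t+1}+R^n$ almost surely, with or without the deviation. The true expected costs therefore equal those of the stage game, so the deviation is not profitable. As the horizon is finite, backward induction shows that no other deviation is profitable. □

**Example 6.1** (genericity cannot be dropped). We adapt the example of [10] to our hypothesis, listing payoffs instead of costs. At level 1, player 1 chooses $a\in[-1,1]$ and player 2 chooses $(b,m)\in\{-1,2\}\times[0,1]$. At level 2, two followers choose $y$ and $y'$ on the closed upper unit half circle. Each maximizes the scalar product of his choice with $(a,m)$. The leaders' payoffs are
$$-|a|\,y_1\operatorname{sgn}b-a^2-\|y-y'\|-y_2\qquad\text{and}\qquad\max\{by_1-2y_2,-2\}-m.$$

Suppose a subgame perfect equilibrium exists. If $(a,m)\ne0$, both followers choose its direction. Since $|y_1|+y_2\ge1$, replacing $m>0$ by 0 strictly benefits player 2 for every $a$. So $m=0$ almost surely. Let $\beta$ be the mean of $\operatorname{sgn}b$. Player 1 earns $-a\beta-a^2$ for $a\ne0$, and at most 0 for $a=0$.

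If $\beta\ne0$, he chooses $a=-\beta/2$. Player 2 then chooses $b$ with the sign of $-\beta$, a contradiction. If $\beta=0$, player 1 must choose $a=0$ and earn 0. Then, for both values of $b$, we have $y=y'$ and $y_2=0$ almost surely. The followers randomize independently, so $y$ is deterministic given $b$. Player 2 thus earns $\pm1$ from $b=-1$ and $\pm2$ from $b=2$. He cannot be indifferent, which contradicts $\beta=0$.

**Remark 6.1** The existence theorems of [10, 11] cover all continuous costs and also infinite horizons, but they require public randomization or atomless moves of nature at stages with several movers. Theorem 6.1 shows that, for finite horizons and under its assumption on the action spaces, such devices are needed only for a meager set of costs.
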